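# Counting Discriminators for GAN Training with Multiple Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator trained against $K$ discriminators, each seeing a fixed random $m$-dimensional projection of data in $\mathbb R^d$, only has to match $K$ marginals. The existing guarantee for this scheme decays as $K^{-1/(d-m)}$ and assumes densities in $\mathbb R^d$, which excludes data on a low-dimensional set. We determine how many discriminators are needed when the data lie on a smooth $k$-dimensional manifold. Up to factors $\varepsilon^{-o(1)}$ and $\log d$, forcing every near-optimal generator to within Wasserstein distance $\varepsilon$ of the data takes
$$K\approx d/m+\varepsilon^{-\max(k-m,\,0)}$$
projections. The ambient dimension leaves the exponent and enters only additively. The upper bound holds for all data distributions on the manifold and all generators with bounded output, with constants independent of $d$. The lower bound holds on every manifold.

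## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) fit a generator by asking it to fool a discriminator. When the data occupy a thin subset of the ambient space, the discriminator can separate real from generated samples perfectly, and it then gives no useful gradient (Arjovsky and Bottou, 2017).

Neyshabur et al. (2017) proposed using many discriminators, each restricted to a random projection that is fixed before training. A narrow projection keeps a discriminator from saturating, but it also leaves room for the generator to match the marginals and miss the joint distribution. Training time grows with the number of discriminators, so the method depends on how many are needed to rule this out. Their Theorem A.2 gives an error of order $K^{-1/(d-m)}$ for Lipschitz densities. In their face experiments $d-m=11264$.

We show that for data on a $k$-dimensional manifold and $m<k$, the true exponent is $1/(k-m)$, and that it applies as soon as $K$ is slightly superlinear in $d$. At $m=k$ both aims of the method can be met: the marginals have densities, and a nearly linear number of discriminators suffices.

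Two difficulties have to be overcome. The generator is chosen after the projections and may put its mass anywhere in a $d$-dimensional ball. Also, when $m\le k$ each projection of the manifold has positive volume, so a single discriminator cannot tell from a sample whether it lies on the manifold.

### 1.1 Related Work

The closest results concern exact identification. Tachella et al. (2023) show that a set of box dimension $k$ is determined by its images under $K$ generic projections when $m>k+d/K$. Tanguy et al. (2024) show that a fixed finitely supported measure is almost surely determined when $Km>d$. Both arguments intersect preimages of projected supports, and they do not apply when $m\le k$. Other uniqueness theorems restrict both distributions, for example to a quadric (Gröchenig and Jaming, 2016) or to low rank (Vandermeulen, 2026). Bobkov and Götze (2024) and Cholaquidis (2026) give quantitative Cramér–Wold theorems for infinite sets of directions.

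Matching finitely many marginals is dual to approximation by sums of ridge functions. On a full-dimensional ball, the optimal rate for Lipschitz functions is $K^{-1/(d-m)}$, by work of Maiorov (1999) and Geuchen et al. (2024). The flat case of our lower bound follows from the latter by duality. To our knowledge, no earlier result obtains the exponent $k-m$ on curved manifolds against an unrestricted generator, or separates the cost of $d$ from that of $\varepsilon$.

We borrow several ideas. Positivity acts as a regularizer, as in phase retrieval (Demanet and Hand, 2014). Our repeated use of one sampling estimate is in the spirit of the golfing scheme of Gross (2011). Treating the normal operator of a Radon transform as a pseudodifferential operator goes back to Guillemin and Sternberg (1977). The lower bound uses the classical dimension count for differential operators with polynomial coefficients, and is related to the non-density theorems of Vitushkin and Henkin (1967).

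## 2 Training with Random Projections of a Manifold

Let $P$ be the data distribution and $Q$ the generator distribution. Let $W_1,\dots,W_K\in\mathbb R^{d\times m}$, with $m\le d$, have independent standard Gaussian entries. Write $P_i,Q_i$ for the images of $P,Q$ under $y\mapsto W_i^Ty$. Against optimal discriminators, the average objective is
$$-\log 4+\frac2K\sum_i \mathrm{JS}(P_i,Q_i).$$
We use the weaker discrepancy
$$\delta(P,Q)=\frac1K\sum_i \mathrm{BL}(P_i,Q_i),\qquad \mathrm{BL}(P_i,Q_i)=\sup_{|g|\le1,\ \mathrm{Lip}(g)\le1}\int g\,d(Q_i-P_i).$$
By Pinsker's inequality, a generator whose objective is within $\Delta$ of $-\log4$ has $\delta\le2\sqrt\Delta$. Since $\mathrm{BL}$ is at most the Wasserstein distance $\mathcal W_1$, Wasserstein critics are covered too.

Fix a compact smooth Riemannian manifold $\mathcal M$ of dimension $k\ge1$ without boundary. Let $\varrho$ be its distance, capped at $1$. Fix positive numbers $B=(B_0,B_1,\dots)$. We call a smooth map $X:\mathcal M\to\mathbb R^d$ *regular* if
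$$|X|\le\tfrac12,\qquad |X(s)-X(s')|\ge\frac{\varrho(s,s')}{B_0},\qquad \|X\|_{C^r}:=\sup_{|u|=1}\|u\cdot X\|_{C^r}\le B_r\quad(r\ge1).$$
These conditions do not involve $d$. After scaling, every smooth embedding is regular for some $B$. The data distribution is $P=X_\#P_0$, where $P_0$ is any probability measure on $\mathcal M$. The generator distribution $Q$ is any probability measure on the unit ball of $\mathbb R^d$.

## 3 Motivation and Results

All proofs are in the supplementary material.

**Stability.** The following standard observation (compare Arjovsky and Bottou, 2017; Mattila, 1995) explains why the range $m\le k$ matters.

**Proposition 3.1.** *Let $P_0$ have a density, and let $Q^u$ be the translate of $P$ by $u\in\mathbb R^d$. The following hold almost surely. If $m>k$, then $\mathrm{JS}(P_i,Q^u_i)=\log2$ for almost every $u$. If $m\le k$, then $P_i$ has a density and $\mathrm{JS}(P_i,Q^u_i)\to0$ as $u\to0$.*

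So for $m>k$ an arbitrarily small error saturates every discriminator, while for $m\le k$ it does not.

**Consistency.** Our main result covers both ranges.

**Theorem 3.2.** *For every $\eta>0$ there are constants $C,A$, depending only on $(\mathcal M,B,\eta)$, with the following property. Let $X:\mathcal M\to\mathbb R^d$ be regular, let $\varepsilon,\beta\in(0,\frac12)$, and let*
$$K\ \ge\ C\,\varepsilon^{-\eta}\Big(\frac{d\log 2d}{m}+\varepsilon^{-\max(k-m,0)}\Big)\log\frac1\beta .$$
*Then with probability at least $1-\beta$, simultaneously for all $P$ on $X(\mathcal M)$ and all $Q$ on the unit ball,*
$$\delta(P,Q)\le\varepsilon^A\quad\Longrightarrow\quad \mathcal W_1(P,Q)\le\varepsilon .$$

In particular, suppose $m<k$ and $K\ge d^{1+\eta}$. Then with probability $0.99$, every optimal generator has error $O(K^{-1/(k-m)+\eta})$, with a constant independent of $d$.

**Optimality.** Both terms are necessary.

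**Theorem 3.3.** *Let $X$ be regular. In (b) and (c), assume that $m<k$ and that $P_0$ dominates a positive multiple of volume on a nonempty open set $O$.*

*(a) If $Km<d$, then for any matrices $W_i$ some $Q$ has $\delta(P,Q)=0$ and $\mathcal W_1(P,Q)=\frac12$.*

*(b) Fix $\eta,A>0$. Let $\varepsilon$ be small enough and $K\le\varepsilon^{-(k-m)+\eta}$. With probability at least $1-\varepsilon$, some $Q$ on $X(\mathcal M)$ has $\delta(P,Q)\le\varepsilon^A$ and $\mathcal W_1(P,Q)>\varepsilon$.*

*(c) Suppose $X$ is polynomial in some chart inside $O$. There is $c>0$ such that, for any $K$ and any matrices $W_i$, some $Q$ on $X(\mathcal M)$ has $\delta(P,Q)=0$ and $\mathcal W_1(P,Q)\ge cK^{-1/(k-m)}$.*

Parts (a) and (c) also apply to convolutional and learned projections.

**Why the two costs add.** The proof of Theorem 3.2 has two stages.

The first confines $Q$ to the manifold. Sampling $K$ directions causes an error of about $\sqrt{d/K}$. Because $Q$ is a positive measure, this error is *relative* to the discrepancy at a slightly finer scale. Iterating over scales gives any fixed power of $d/K$, so slightly more than $d\log d$ projections give very high accuracy.

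The second stage distributes mass along the manifold and no longer involves $d$. On average, one projection captures a fraction of about $\varepsilon^{k-m}$ of the energy of a perturbation with wavelength $\varepsilon$. Tangencies between the fibers of a projection and the manifold obstruct concentration. We show that every position and frequency can be observed through a fiber whose tangencies are harmless.

## 4 Conclusion

We determined, up to lower-order factors, how many random projections make training on marginals consistent for data on a manifold. The ambient dimension costs about $d/m$ discriminators, and accuracy costs about $\varepsilon^{-(k-m)}$ when $m\le k$.

The constants come from a compactness argument and may grow quickly with $k$. The results concern the population objective and do not show that gradient training reaches its optimum. We leave open whether the factors $\varepsilon^{-\eta}$ and $\log d$ can be reduced, and what upper bound holds for convolutional projections.

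---

# Supplementary Material

## A Theory

Constants $c,C$ may change from line to line. They depend on $\mathcal M$, $B$ and the fixed parameters of each statement. In the proof of Theorem 3.2 they never depend on $d,K,X,P$ or $Q$. We write $\|\cdot\|_s$ for the norm of $H^s(\mathcal M)$ defined by the Laplacian. We use four standard tools.

* **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For a class of real functions $F$, i.i.d. points $w_i$ and independent signs $\epsilon_i$,
$$\mathbb E\sup_F\Big|\mathbb E|F|-\tfrac1K\textstyle\sum_i|F(w_i)|\Big|\le4\,\mathbb E\sup_F\Big|\tfrac1K\sum_i\epsilon_iF(w_i)\Big|.$$
* **Matrix Chernoff** (Tropp, 2012). Take $K$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $\rho$. Their average is $\succeq I/2$ with probability at least $1-Ne^{-K/(8\rho)}$.
* **Stationary phase** (Stein, 1993, Ch. VIII). Let a smooth real $f$ on $\mathbb R^2$ have nondegenerate Hessian at a point, and let $\phi$ be a smooth cutoff supported close enough to that point. Then $|\int e^{i\tau f}\phi|\le C/(1+|\tau|)$, uniformly under small smooth perturbations of $f$ and $\phi$.
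* **Gårding's inequality** (Taylor, 1981, Ch. II). Let $\mathcal A$ be a classical pseudodifferential operator on $\mathcal M$ of real order $2s$ with positive principal symbol. Then $\|\nu\|_s^2\le C\,\mathrm{Re}\langle\mathcal A\nu,\nu\rangle+C\|\nu\|_{s-1}^2$ for smooth $\nu$.

### Stability

**Proof of Proposition 3.1.** If $m>k$, then $P_i$ is carried by a Lebesgue null set $E$. By Fubini, almost every translate of $P_i$ gives $E$ no mass. The first claim follows because $W_i^T$ is almost surely onto.

If $m\le k$, then for each $s$ the map $W_i^TdX(s)$ is almost surely onto. By Fubini, $W_i^TX$ is almost surely a submersion at almost every point, so $P_i$ has a density. Translation is continuous in $L^1$, which gives the second claim. ∎

### Consistency I: reaching the manifold

**Coordinates.** Project $X$ onto the first $n$ Laplace eigenfunctions. The result takes values in an $n$-dimensional subspace of $\mathbb R^d$. By Sobolev embedding applied to each $u\cdot X$, we can choose $n=n(\mathcal M,B)$ so that the remainder has $C^1$ norm at most $1/(4B_0)$.

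Padding with zero coordinates, we may assume $d>n$. Rotating, we take this subspace to be the first factor of $\mathbb R^n\times\mathbb R^{d-n}$. Write $X=(x,x')$, and write points as $y=(v,y')$. Then $|x(s)-x(s')|\ge\varrho(s,s')/(2B_0)$. By Arzelà–Ascoli, $x$ lies in a compact set $\mathcal X\subset C^\infty(\mathcal M,\mathbb R^n)$ of embeddings that depends only on $(\mathcal M,B)$.

Let $D(v)=\mathrm{dist}(v,x(\mathcal M))$, and let $\pi(v)\in\mathcal M$ be a Borel choice of nearest point. On a tube of uniform radius, $D^2$ and $\pi$ are smooth with uniformly bounded derivatives. Let $\theta=\theta(D^2)\in[0,1]$ be a cutoff supported in this tube and equal to $1$ on a smaller uniform tube. Let $\chi\in C_c^\infty(\mathbb R^n)$ equal $1$ on the unit ball. Put
$$\gamma=\theta\cdot(x'\circ\pi),\qquad h(y)=y'-\gamma(v).$$
Then $\|\gamma\|_{C^r}\le C_r$. The height $h$ vanishes on $X(\mathcal M)$, and $|h|\le2$ on the unit ball.

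For a standard Gaussian vector $w=(w_0,w')$, each derivative of $w'\cdot\gamma$ or $w'\cdot x'$ at a point is Gaussian with bounded variance. Sobolev embedding therefore gives
$$\mathbb E\|w'\cdot\gamma\|_{C^r}^q+\mathbb E\|w'\cdot x'\|_{C^r}^q\le C_{q,r}.\tag{1}$$

**Proposition A.1.** *For each integer $J\ge1$ there are $C,L$ as follows. Let $R\ge2$ and $K\ge R^5d\log2d$. With probability at least $7/8$, for all $P,Q$, the law $Q_0$ of $\pi(v)$ under $Q$ satisfies*
$$\mathcal W_2(Q,X_\#Q_0)^2+\|Q_0-P_0\|_{-L}\le C\big(R^{-J}+R\,\delta(P,Q)\big).$$

**Proof.** We use only the first column $w_i$ of each $W_i$. Put $\mu=Q-P$ and $\hat\mu(\omega)=\int e^{i\omega\cdot y}d\mu$. Define
$$t^2=\int|h|^2dQ,\qquad \mu_0(\xi)=\int e^{i\xi\cdot v}d\mu,\qquad \mu_1(\xi)=\int e^{i\xi\cdot v}h\,dQ .$$
Fix $p=J^2(2n+3)$ and $r=p+n+2$. For $\sigma,\tau\ge1$ set
$$\Phi_\sigma=t^2+\sup_{\xi\in\mathbb R^n}\frac{|\mu_0(\xi)|+|\mu_1(\xi)|}{(1+|\xi|/\sigma)^{p}},\qquad a(\tau)=\mathbb E_w|\hat\mu(\tau w)| .$$
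Always $\Phi_\sigma\le C$. For functions on $\mathbb R^n$ we normalize $\hat f$ by $f(v)=\int\hat f(\zeta)e^{i\zeta\cdot v}d\zeta$.

*Step 1. For $1\le\sigma\le\tau$,*
$$\Phi_\sigma\le C\tau^{n+1}a(\tau)+C(\sigma/\tau)^p.\tag{2}$$

By (1), there is a constant $C_0$ such that the symmetric event $\mathcal G=\{\|w'\cdot\gamma\|_{C^r}\le C_0\}$ has probability at least $1/2$. For any event of this probability, one-dimensional Gaussian anticoncentration gives
$$\mathbb E\,1_{\mathcal G}|w'\cdot z|\ge c|z|,\qquad \mathbb E\,1_{\mathcal G}\big(1-\cos(w'\cdot z)\big)\ge c\min(1,|z|^2).\tag{3}$$
The first bound holds for complex $z$ and the second for real $z$.

For $w'\in\mathcal G$ and $|\xi|\le\tau$, let $f(v)=\chi(v)e^{i\xi\cdot v-i\tau w'\cdot\gamma(v)}$. We have $|\hat f|\le C$. The phase of $f$ has $C^r$ norm $O(\tau)$, so integration by parts gives $|\hat f(\zeta)|\le C|\zeta|^{-p-n-1}$ for $|\zeta|\ge C_1\tau$.

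On the unit ball, $e^{i\xi\cdot v+i\tau w'\cdot h}=f(v)e^{i\tau w'\cdot y'}$. Hence
$$I(\xi,w'):=\int e^{i\xi\cdot v+i\tau w'\cdot h}d\mu=\int\hat f(\zeta)\,\hat\mu(\zeta,\tau w')\,d\zeta .$$
Substitute $\zeta=\tau w_0$. The Gaussian density is bounded below on $|w_0|\le C_1$, so
$$\Xi:=\sup_{|\xi|\le\tau}\mathbb E\,1_{\mathcal G}|I(\xi,w')|\le C\tau^na(\tau)+C\tau^{-p-1}.$$
Since $h=0$ on the support of $P$,
$$I(\xi,w')=\mu_0(\xi)+\int e^{i\xi\cdot v}\big(e^{i\tau w'\cdot h}-1\big)\,dQ.\tag{4}$$
We use (4) three times, with $|\xi|\le\tau$.

* At $\xi=0$, real parts give $\mathbb E\,1_{\mathcal G}\int(1-\cos(\tau w'\cdot h))\,dQ\le\Xi$. By (3), $t^2\le C\Xi$.
* Averaging (4) over $\mathcal G$ cancels the sine term. The previous bound then gives $|\mu_0(\xi)|\le4\Xi$.
* Using $|e^{i\alpha}-1-i\alpha|\le\alpha^2/2$ and (3), we get $c\tau|\mu_1(\xi)|\le5\Xi+\tau^2t^2/2$. So $|\mu_1(\xi)|\le C\tau\Xi$.

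Frequencies $|\xi|>\tau$ contribute at most $C(\sigma/\tau)^p$ to $\Phi_\sigma$. This proves (2).

*Step 2. For $1\le\tau\le R$ there is a random variable $\Gamma_\tau\ge0$, not depending on $P,Q$, such that*
$$a(\tau)\le2\tau\,\delta(P,Q)+\Gamma_\tau\Phi_\tau\ \text{ for all }P,Q,\qquad \mathbb E\,\Gamma_\tau\le C\tau^{n+2}R^{-2}.\tag{5}$$

Let $e_w(v)=\chi(v)e^{i\tau(w_0\cdot v+w'\cdot\gamma(v))}$. Taylor's formula in $h$ gives
$$\hat\mu(\tau w)=\int\hat e_w(\xi)\big(\mu_0(\xi)+i\tau w'\cdot\mu_1(\xi)\big)d\xi-\tau^2\!\int\!\!\int_0^1(1-u)(w'\cdot h)^2e^{i\tau w\cdot y_u}\,du\,dQ,$$
where $y_u=(v,\gamma(v)+uh)$ has norm at most $2$. If $\Phi_\tau=0$, this expression vanishes. Otherwise put $F(w)=\hat\mu(\tau w)/\Phi_\tau$. The formula bounds $\sup_{P,Q}|K^{-1}\sum_i\epsilon_iF(w_i)|$ by
$$\int\Big(1+\frac{|\xi|}\tau\Big)^p\Big|\frac1K\sum_i\epsilon_i\hat e_{w_i}(\xi)\,(1,\tau w_i')\Big|\,d\xi+\tau^2\sup_{|y|\le2,\ |z|=1}\Big|\frac1K\sum_i\epsilon_i(w_i\cdot z)^2e^{i\tau w_i\cdot y}\Big|.$$

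For the first term, integration by parts gives
$$|\hat e_w(\xi)|\le C\big(1+|w_0|+\|w'\cdot\gamma\|_{C^r}\big)^r(1+|\xi|/\tau)^{-r}.$$
By (1), Cauchy–Schwarz and $\mathbb E|w'|^4\le3d^2$, this term has expectation at most $C\tau^{n+1}\sqrt{d/K}$.

In the second term the summands have bounded subexponential norm. Take a net in $(y,z)$ of mesh $(K\tau)^{-3}$. The logarithm of its size is at most $Cd\log K$, since $\tau\le K$. The expected discretization error is at most $C(K\tau)^{-3}\tau d^{3/2}\le C/K$. By Bernstein's inequality, the expected supremum is at most $C(\sqrt\alpha+\alpha)$, where $\alpha=d\log K/K\le CR^{-4}$.

Now apply symmetrization and contraction to $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$. Since $K^{-1}\sum_i|\hat\mu(\tau w_i)|\le\tau\delta(P,Q)$, this proves (5).

*Step 3: iteration.* Let $\tau_j=R^{j/(J(2n+3))}$ for $0\le j\le J$. Then $\tau_j^{2n+3}\le R$ and $(\tau_{j-1}/\tau_j)^p=R^{-J}$. By Markov's inequality, with probability at least $7/8$ we have $\Gamma_{\tau_j}\le C\tau_j^{n+2}R^{-2}$ for all $j$. On this event, (2) and (5) give
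$$\Phi_{\tau_{j-1}}\le C\big(R\delta+R^{-1}\Phi_{\tau_j}+R^{-J}\big).$$
Starting from $\Phi_{\tau_J}\le C$, we obtain $\Phi_1\le C(R^{-J}+R\delta)$.

For smooth $g$ supported in a fixed ball of $\mathbb R^n$, Fourier inversion gives
$$\Big|\int g(v)\,d\mu\Big|\le C\|g\|_{C^{p+n+1}}\Phi_1.$$
The function $g=\chi\cdot(\theta D^2+1-\theta)$ vanishes on $x(\mathcal M)$ and is at least $cD^2$ on the unit ball. Hence $\int D^2dQ\le C\Phi_1$. Since $|y-X(\pi(v))|\le|h|+CD$, the bound on $\mathcal W_2$ follows.

Finally, for smooth $f$ on $\mathcal M$, take $g=\theta\cdot(f\circ\pi)$. We have $|g-f\circ\pi|\le C\|f\|_\infty D^2$. Therefore $|\int f\,d(Q_0-P_0)|\le C\|f\|_{C^{p+n+1}}\Phi_1$. This is the claim with $L=p+n+1+k$. ∎

### Consistency II: along the manifold

Assume $m\le k$ in the next three lemmas. Let $Z=(Z_1,Z'):\mathcal M\to\mathbb R\times\mathbb R^{m-1}$ be smooth. Call $z$ a *tame value* of $Z$ if one of the following holds at each $s\in Z^{-1}(z)$:

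* $dZ(s)$ is onto; or
* $dZ'(s)$ is onto, and the restriction of $Z_1$ to the level set of $Z'$ has a critical point at $s$ whose Hessian has rank at least two.

For $m=1$, that level set is $\mathcal M$ itself.

**Lemma A.2.** *Let $x:\mathcal M\to\mathbb R^n$ be an embedding, and let $\xi\ne0$ be a covector at $s_0$. There is $U\in\mathbb R^{n\times m}$ such that $Z=U^Tx$ satisfies $dZ_1(s_0)=\xi$ and has $Z(s_0)$ as a tame value.*

**Proof.** Translate so that $x(s_0)=0$. Choose the last $m-1$ columns $U'$ generically. By Sard's theorem with parameters, $0$ is then a regular value of $Z'=U'^Tx$ away from $s_0$. Also, $\xi$ and the components of $dZ'(s_0)$ are independent. So $\Sigma=\{Z'=0\}$ is a compact manifold of dimension $k-m+1$.

Let $V=(dx(s_0)\ker\xi)^\perp$. This is the space of $u$ for which $d(u\cdot x)(s_0)$ is a multiple of $\xi$. Put $f_u=u\cdot x|_\Sigma$. We show that for almost every $u\in V$, each critical zero of $f_u$ has Hessian of rank at least two. A multiple of such a $u$ then serves as the first column.

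Let $\Sigma_0$ be the set of common zeros of all $f_u$, $u\in V$. By Sard's theorem with parameters, almost every $f_u$ has no critical zero outside $\Sigma_0$.

Fix $s\in\Sigma_0$. The space $V^\perp\cap\ker U'^T$ has dimension $k-m$, so it cannot contain $dx(T_s\Sigma)$. Hence some $u_*\in V$ has $df_{u_*}(s)\ne0$. Take coordinates $(z,y)\in\mathbb R\times\mathbb R^{k-m}$ on $\Sigma$ near $s$ with $z=f_{u_*}$. In this chart $\Sigma_0\subset\{z=0\}$, and finitely many such charts cover $\Sigma_0$. By Fubini, it suffices to treat $f=f_u+\sigma z$ on $\{z=0\}$, for each fixed $u$ and almost every $\sigma$.

Define
$$g(y)=\partial_zf_u(0,y),\qquad G(y)=f_u(0,y),\qquad Y_j=\{\partial_jG=0,\ d\partial_jG\ne0\}.$$
Each $Y_j$ is a smooth hypersurface. For almost every $\sigma$, the number $-\sigma$ is a regular value of $g$ and of each $g|_{Y_j}$.

Let $(0,y)$ be a critical point of $f$. Then $g(y)=-\sigma$ and $dG(y)=0$. If $k=m$, no such point exists. Otherwise choose $j$ with $\partial_jg(y)\ne0$. Two rows of the Hessian of $f$ are
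$$(\partial_z^2f,\ dg)\qquad\text{and}\qquad(\partial_jg,\ d\partial_jG).$$
If $d\partial_jG(y)=0$, these rows are independent because $\partial_jg(y)\ne0$. If not, then $y\in Y_j$, and regularity of $g|_{Y_j}$ says that $dg$ and $d\partial_jG$ are independent. In both cases the rank is at least two. ∎

**Lemma A.3.** *Let $z_0$ be a tame value of $Z_0$, let $S\ge0$ be an integer, and let $\kappa>0$. For all $Z$ in a $C^\infty$ neighborhood of $Z_0$ and all smooth $g$ supported in a neighborhood of $z_0$,*
$$\|g\circ Z\|_S\le C\|g\|_{H^{S+\kappa}(\mathbb R^m)}.$$

**Proof.** We first show that near $z_0$, the measure $Z_\#\mathrm{vol}$ has a density bounded in $L^q$ for every finite $q$, uniformly in $Z$. By compactness it suffices to work near one point of the fiber. Near a regular point the density is bounded.

Near a critical point, use coordinates $(Z',u)$ with $u\in\mathbb R^{k-m+1}$, chosen so that the Hessian of $Z_1$ in $(u_1,u_2)$ is nondegenerate. Insert a cutoff and fix all other coordinates. By stationary phase, the image under $Z_1$ of this two-dimensional slice has Fourier transform $O((1+|\tau|)^{-1})$. By Hausdorff–Young, its density is bounded in $L^q(\mathbb R)$ for $2\le q<\infty$. Integrating over the remaining coordinates proves the claim.

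For $q$ large, Hölder's inequality and Sobolev embedding now give
$$\|g\circ Z\|_0\le C\|g\|_{L^{2q/(q-1)}}\le C\|g\|_{H^\kappa}.$$
Apply this to the derivatives of $g$ of order at most $S$, and use the chain rule. ∎

**Lemma A.4.** *Fix an integer $S>k$ and $\kappa\in(0,1)$, and put $b=(k-m)/2+\kappa$. For each regular $X$ there are cutoffs $\psi_W\in C_c^\infty(\mathbb R^m)$, measurable in $W$ and with $\|\psi_W\|_{C^1}\le C$, such that $T_W\nu=\psi_W\cdot(W^TX)_\#\nu$ satisfies*
$$\|T_W\nu\|_{H^{-S-\kappa}}\le C\|\nu\|_{-S}\tag{6}$$
*for every $W$ and every finite signed measure $\nu$, and*
$$\|\nu\|_{-S-b}^2\le C\,\mathbb E\|T_W\nu\|^2_{H^{-S-\kappa}}+C_L\|\nu\|_{-L}^2\tag{7}$$
*for every $L$ and every smooth $\nu$.*

**Proof.** Consider maps $Z=U^Tx+\zeta$, with $U\in\mathbb R^{n\times m}$ and $\zeta\in C^\infty(\mathcal M,\mathbb R^m)$. Fix $x_*\in\mathcal X$.

*The cutoff.* For each unit covector $(s,\xi)$, Lemma A.2 applied to $x_*$ gives a matrix $U$ and a tame value $z$. Take a smooth bump on $\mathbb R^{n\times m}\times\mathbb R^m$ that is nonnegative and positive at $(U,z)$. Make its support so small that Lemma A.3 applies on it whenever $(x,\zeta)$ is near $(x_*,0)$.

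Since $dx_*$ is injective, a small change of the first column of $U$ realizes any nearby covector. By compactness, a finite sum $\psi$ of such bumps has the following property at $(x,\zeta)=(x_*,0)$:
$$\text{each unit covector }(s,\xi)\text{ has some }U\text{ with }dZ_1(s)=\xi\text{ and }\psi(U,Z(s))>0.\tag{8}$$
By Lemma A.3 and duality, the map $\nu\mapsto\psi(U,\cdot)Z_\#\nu$ obeys (6), uniformly in $U$ and in $(x,\zeta)$ near $(x_*,0)$.

*The averaged operator.* Put $S'=S+\kappa$. Up to a constant factor, the quadratic form $\int\|\psi(U,\cdot)Z_\#\nu\|^2_{H^{-S'}}dU$ has kernel
$$\mathcal K(s,s')=\iint\psi(U,Z(s))\,\psi(U,Z(s'))\,e^{i\tau\cdot(Z(s)-Z(s'))}(1+|\tau|^2)^{-S'}d\tau\,dU .$$
The $U$-gradient of the phase has norm $|\tau||x(s)-x(s')|$. Integration by parts in $U$ shows that $\mathcal K$ is smooth off the diagonal.

In a small convex chart, write $Z(s)-Z(s')=H(s-s')$, where the matrix $H$ is the average of $dZ$ over the segment from $s'$ to $s$. For a unit vector $e\in\mathbb R^m$, the map $U\mapsto H^Te\in\mathbb R^k$ is an affine surjection that depends smoothly on $(s,s',e)$. It pushes $\psi(U,Z(s))\psi(U,Z(s'))\,dU$ forward to a smooth density $\omega(s,s',e,\cdot)\ge0$ with bounded support. Polar coordinates $\tau=re$ give
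$$\mathcal K(s,s')=\int e^{i\xi\cdot(s-s')}\mathfrak a(s,s',\xi)\,d\xi,$$
$$\mathfrak a(s,s',\xi)=\int_{\mathbb S^{m-1}}\int_0^\infty\omega(s,s',e,\xi/r)\,(1+r^2)^{-S'}r^{m-1-k}\,dr\,de .$$

The amplitude $\mathfrak a$ and its derivatives in $(s,s')$ are integrable in $\xi$, so bounded frequencies contribute a smooth kernel. The integrand vanishes for $r<c|\xi|$. Substituting $r=|\xi|r'$ shows that $\mathfrak a$ is a classical symbol on $|\xi|\ge1$, of order $m-k-2S'=-2(S+b)$. Its leading part on the diagonal is
$$|\xi|^{-2(S+b)}\int_{\mathbb S^{m-1}}\int_0^\infty\omega\Big(s,s,e,\frac{\xi}{|\xi|r'}\Big)\,r'^{\,m-1-k-2S'}dr'\,de .$$
At $(x_*,0)$ this is positive, by (8) with $e=e_1$. Gårding's inequality gives
$$\|\nu\|^2_{-S-b}\le C\int\|\psi(U,\cdot)Z_\#\nu\|_{H^{-S'}}^2\,dU+C\|\nu\|^2_{-S-b-1}.\tag{9}$$

The formulas above show that the symbol and the smooth remainder depend continuously on $(x,\zeta)$ in $C^\infty$. Hence so does the operator, in the norm from $H^{-S-b}$ to $H^{S+b}$. Thus (9) holds uniformly on a neighborhood of $(x_*,0)$. By interpolation, its last term can be replaced by $C_L\|\nu\|_{-L}^2$.

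*Uniformity in $d$.* Finitely many of these neighborhoods cover $\mathcal X\times\{0\}$. So there are $r_0$ and $c_0>0$ such that, for each $x\in\mathcal X$, one of finitely many cutoffs $\psi$ works for all $\|\zeta\|_{C^{r_0}}\le c_0$.

Split the rows of $W$ so that $W^TX=W_0^Tx+W'^Tx'$. By (1), there is a constant $\Lambda$ such that $\zeta=W'^Tx'/\Lambda$ satisfies $\|\zeta\|_{C^{r_0}}\le c_0$ with probability at least $1/2$. On this event set $\psi_W(z)=\psi(W_0/\Lambda,z/\Lambda)$. Otherwise set $\psi_W=0$.

The matrix $U=W_0/\Lambda$ is independent of $\zeta$, and its density is bounded below on the support of $\psi$. Dilation by $\Lambda$ changes Sobolev norms by constant factors. This proves (6) and (7). ∎

**Proof of Theorem 3.2.** First let $m\le k$. Choose $\kappa$ small and then $S$ large so that, with $b=(k-m)/2+\kappa$ and $M=S+b+1$,
$$\frac{2bM}{(1-\kappa)(S+b-k)}\le k-m+\eta.\tag{10}$$
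Let $\varepsilon$ be below a small constant, and let $K\ge\varepsilon^{-\eta}(d\log2d+\varepsilon^{-(k-m)})$. Put
$$R=\varepsilon^{-\eta/5},\qquad J=\lceil20M/\eta\rceil,\qquad A=\eta(J+1)/5.$$
Suppose $\delta(P,Q)\le\varepsilon^A$, and write $\nu=Q_0-P_0$ and $T_i=T_{W_i}$. Norms of $T_i\nu$ are taken in $H^{-S-\kappa}(\mathbb R^m)$. We use three events, none of which depends on $P,Q$.

The first is the event of Proposition A.1. On it,
$$\mathcal W_2(Q,X_\#Q_0)\le C\varepsilon^{2M},\qquad\|\nu\|_{-L}\le C\varepsilon^{4M}.\tag{11}$$

The second is $\|K^{-1}\sum_iW_iW_i^T\|\le C$, which has probability at least $15/16$ because $K\ge d$ and $m\le k$. On it, (11) gives $\delta(P,X_\#Q_0)\le C\varepsilon^{2M}$. Functions in $H^{S+\kappa}(\mathbb R^m)$ are bounded and Lipschitz, and $\mathrm{BL}\le2$. Therefore
$$\frac1K\sum_i\|T_i\nu\|^2\le C\,\delta(P,X_\#Q_0)\le C\varepsilon^{2M}.\tag{12}$$

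For the third, let $\Pi$ project onto the Laplace eigenfunctions with eigenvalue at most $\varepsilon^{-2M}$. By Weyl's law its range has dimension at most $C\varepsilon^{-Mk}$. Give this range the $H^{-S}$ inner product, and let $\mathcal A_i$ represent the form $\|T_i\cdot\|^2$ on it. By (6), $0\preceq\mathcal A_i\preceq C$.

Put $\lambda=K^{\kappa-1}$ and $\bar{\mathcal A}=\mathbb E\mathcal A_i$. Apply the matrix Chernoff bound to
$$(\bar{\mathcal A}+\lambda)^{-1/2}(\mathcal A_i+\lambda)(\bar{\mathcal A}+\lambda)^{-1/2}.$$
Outside an event of probability $C\varepsilon^{-Mk}e^{-cK^\kappa}\le1/16$, we get
$$\bar{\mathcal A}\preceq\frac2K\sum_i\mathcal A_i+\lambda.\tag{13}$$

Since $\nu$ has total variation at most $2$, we have $\|\nu\|_{-k}\le C$, and so $\|\nu-\Pi\nu\|_{-S}\le C\varepsilon^M$. Apply (7) and (13) to $\Pi\nu$, and then use (6), (11) and (12). This gives
$$\|\nu\|_{-S-b}\le C\lambda^{1/2}\|\nu\|_{-S}+C\varepsilon^M.$$
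By interpolation, $\|\nu\|_{-S}\le\|\nu\|_{-S-b}^{1-\vartheta}\|\nu\|_{-k}^\vartheta$ with $\vartheta=b/(S+b-k)$. Hence, by (10),
$$\|\nu\|_{-S-b}\le C\lambda^{1/(2\vartheta)}+C\varepsilon^M\le C\varepsilon^M.$$

Let $f$ be $1$-Lipschitz on $\mathbb R^d$ with $f(0)=0$. Mollifying $f\circ X$ at scale $\varepsilon$ changes it by at most $C\varepsilon$ and gives a function of $H^{S+b}$ norm at most $C\varepsilon^{-S-b}$. Thus $|\int f\circ X\,d\nu|\le C\varepsilon$. With (11), we get $\mathcal W_1(P,Q)\le C\varepsilon$.

Replacing $\varepsilon$ by $c\varepsilon$ and enlarging $A$ proves the theorem for $m\le k$, with probability $3/4$.

If $m>k$, cut each $W_i$ into $\lfloor m/k\rfloor$ blocks of $k$ columns. This gives at least $Km/(2k)$ independent Gaussian projections of dimension $k$. Their average discrepancy is at most $\delta(P,Q)$, so the case $m=k$ applies.

Finally, split the projections into $\lceil8\log(1/\beta)\rceil$ equal batches, discarding fewer than half of them. By Hoeffding's inequality, with probability at least $1-\beta$ at least half of the batches succeed. For any $P,Q$, some successful batch then has discrepancy at most $4\delta(P,Q)$. Increasing $A$ by $2$ completes the proof. ∎

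### Optimality

**Lemma A.5.** *Let $m<k$, and let $Z_1,\dots,Z_K:\mathbb R^k\to\mathbb R^m$ be polynomial maps of degree at most $\ell$, where $\ell\ge1$. There are a function $f$ on $I=[-1,1]^k$ with $|f|\le1$ and a $1$-Lipschitz function $\varphi$ supported in $I$ such that*
$$(Z_i)_\#(f\,ds)=0\ \text{ for all }i,\qquad\int_I\varphi f\ge c(k,\ell)\,K^{-1/(k-m)}.$$

**Proof.** *An annihilating operator.* Consider differential operators $\mathcal D$ of order at most $N$ whose coefficients are polynomials of degree at most $N$. They form a space of dimension at least $cN^{2k}$. By the chain rule,
$$\mathcal D(g\circ Z_i)=\sum_{|\alpha|\le N}q_{i,\alpha}\cdot(\partial^\alpha g)\circ Z_i,$$
where the $q_{i,\alpha}$ are polynomials of degree at most $\ell N$ that depend linearly on $\mathcal D$. Setting all of them to zero imposes at most $CKN^{m+k}$ linear conditions. So for $N=\lceil C_2K^{1/(k-m)}\rceil$ with $C_2$ large, some $\mathcal D\ne0$ annihilates every $g\circ Z_i$.

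*Many invisible functions.* Let $\omega=\prod_j(s_j^2-1)^N$. Let $\mathcal H$ be the span of the polynomials $\mathcal D^*(\omega s^\alpha)$, where $0\le\alpha_j<2N$ and $\mathcal D^*$ is the formal adjoint. Integration by parts on $I$ gives $(Z_i)_\#(f\,ds)=0$ for all $f\in\mathcal H$. These polynomials have degree at most $5N$ in each variable.

Write $\mathcal D^*s^\alpha=\sum_{e\in\mathbb Z^k}p_e(\alpha)s^{\alpha+e}$. The $p_e$ are polynomials of degree at most $N$, not all zero. Let $e$ be lexicographically largest with $p_e\ne0$, and put $\alpha'=\alpha+(2N,\dots,2N)$. If $p_e(\alpha')\ne0$, then the leading monomial of $\mathcal D^*(\omega s^\alpha)$ is $s^{\alpha'+e}$. By the Schwartz–Zippel lemma, this happens for at least half of the $(2N)^k$ choices of $\alpha$. Hence $\dim\mathcal H\ge N^k$.

*One that is large on many cubes.* Put $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_k)$, and divide $[0,\pi]^k$ into $(40kN)^k$ equal cubes. By Bernstein's inequality for trigonometric polynomials, $F$ differs on each cube from its central value by at most $\|F\|_\infty/5$.

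The set of $f\in\mathcal H$ with $|F|\le1$ at all centers is therefore a bounded polytope, on which $\|F\|_\infty\le5/4$. At a vertex, at least $N^k$ centers have $|F|=1$. On each of their cubes, $F$ has constant sign and $|F|\ge3/4$.

Since $N\ge C_2$ is large, at least half of these cubes lie at distance at least $c$ from the boundary of $[0,\pi]^k$. Their images in $I$ contain disjoint balls of radius $c/N$. On each ball, let $\varphi$ be the distance to its boundary times the sign of $f$. Let $\varphi=0$ elsewhere. Then $\int\varphi f\ge cN^k N^{-k-1}=c/N$. Dividing $f$ by $5/4$ finishes the proof. ∎

**Proof of Theorem 3.3.** For (a), translate $P$ by a vector of length $1/2$ in the common kernel of the $W_i^T$.

For (b) and (c), work in a chart inside $O$, on a small cube $[-r,r]^k$. Let $X_\ell$ be the Taylor polynomial of $X$ of degree $\ell$ at $0$. Apply Lemma A.5 to $Z_i(s)=W_i^TX_\ell(rs)$, and set
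$$Q=X_\#\big(P_0+c_1f(s/r)\,ds\big).$$
For a small constant $c_1$ this is a probability measure, because $|f|\le1$ and $\int f=0$. The function $r\varphi(s/r)$, extended by zero, is $C$-Lipschitz on $X(\mathcal M)$. Hence
$$\mathcal W_1(P,Q)\ge c\,r^{k+1}K^{-1/(k-m)}.$$
The perturbation has zero image under each $W_i^TX_\ell$, so
$$\delta(P,Q)\le\frac CK\sum_i\int_{[-r,r]^k}|W_i^T(X-X_\ell)|\,ds .$$

In (c), take $r$ fixed and $X_\ell=X$.

In (b), take $r=\varepsilon^{\eta'}$ with $\eta'=\eta/(2(k+1)(k-m))$, and choose $\ell$ with $\eta'(\ell+1)\ge A+2$. For small $\varepsilon$,
$$\mathcal W_1(P,Q)\ge c\,\varepsilon^{1-\eta/(2(k-m))}>\varepsilon.$$
The bound on $\delta(P,Q)$ has expectation at most $Cr^{\ell+1}\le\varepsilon^{A+1}$. Markov's inequality completes the proof. ∎
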